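# THE COST OF SQUARE-SUMMABLE RELATIVE ERRORS IN PROXIMAL POINT ALGORITHMS: A SHARP LOG LOG LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the operator evaluations needed to reach residual $\varepsilon$ while enforcing the accuracy criterion of Han–He and Ceng–Wu–Yao, for Lipschitz monotone operators on an infinite-dimensional Hilbert space. The parameters are fixed in advance, the tolerances are at most $1/2$, and the regularization parameters are nondecreasing up to a constant factor, with arbitrary growth. For both the relaxed and the anchored algorithm, every deterministic implementation needs at least a constant times $\varepsilon^{-1}\log\log(1/\varepsilon)$ evaluations in the worst case, along a sequence $\varepsilon\to0$. Suitable parameters attain this order. With prescribed summable absolute tolerances, the anchored algorithm attains the optimal order $\varepsilon^{-1}$.

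*Mathematics Subject Classification*: 47J25, 47H05, 65Y20.

*Key words and phrases*: Proximal point algorithms, Relative errors, Oracle complexity, Lower bounds.

## 1. Introduction

Let $T$ be a maximal monotone operator on a real Hilbert space $H$, and suppose that $S=T^{-1}(0)$ is nonempty. Given $x_n$ and $c_n>0$, an inexact proximal step looks for $\tilde x_{n+1}$ with

$$x_n+e_{n+1}\in\tilde x_{n+1}+c_nT(\tilde x_{n+1}),\tag{1}$$

where $e_{n+1}$ is an error. Rockafellar [12] required summability of the absolute or the relative errors. Han and He [6] weakened the second requirement to

$$\|e_{n+1}\|\le\eta_n\|\tilde x_{n+1}-x_n\|,\qquad\sum_{n=0}^\infty\eta_n^2<\infty.\tag{2}$$

Xu [16] studied a relaxed and an anchored iteration with summable absolute errors. Ceng, Wu and Yao [2] carried both over to criterion (2).

**Algorithm 1.1** [2, Algorithm 2.1]. Compute $\tilde x_{n+1}$ from (1) and put $x_{n+1}=\beta_nx_n+(1-\beta_n)\tilde x_{n+1}$.

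**Algorithm 1.2** [2, Algorithm 2.2]. Compute $\tilde x_{n+1}$ from (1) and put $x_{n+1}=\alpha_nx_0+(1-\alpha_n)\tilde x_{n+1}$.

**Theorem 1.1** [2, Theorems 3.1 and 3.2]. *Assume (2) and $\alpha_n,\beta_n\in[0,1]$. If $\sup\beta_n<1$ and $\inf c_n>0$, Algorithm 1.1 converges weakly to a point of $S$. If $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $c_n\to\infty$, Algorithm 1.2 converges strongly to the projection of $x_0$ onto $S$.*

See [14] for later convergence results. Criterion (2) is recommended in [2] for the ease of enforcing it, and we ask how much work that takes.

For a Lipschitz monotone operator, finding a point with $\|Tx\|\le\varepsilon$ takes $\Theta(\varepsilon^{-1})$ evaluations of $T$ in the worst case [8, 9, 17]. Inexact anchored proximal methods come within a logarithmic factor of this [1, 4]. The method of [1] uses square-summable relative tolerances. One might hope to remove the factor by choosing the parameters well, or by sharing work between subproblems.

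Lower bounds for a single equation [3, 9] do not exclude this. They cannot be added over the steps, because all subproblems involve the same operator and their solutions are close together.

We prove that a factor $\log\log(1/\varepsilon)$ must remain, along a sequence $\varepsilon\to0$, for every deterministic implementation in infinite dimensions (Theorem 3.2). The result covers all parameters in Theorem 1.1 that are fixed in advance, have $\eta_n\le1/2$, and have $c_n$ nondecreasing up to a constant factor. Theorem 3.3 shows that this factor is attained, and that it disappears under the absolute criterion which (2) replaced. We know of no earlier lower bound for these algorithms that exceeds $\varepsilon^{-1}$ for all such parameters.

The proof uses the resisting-oracle method of Nemirovsky and Yudin [10], isometries with orthogonal ranges as in dilation theory [11], and a known estimate for powers of a nilpotent matrix (see Gil' [5]).

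## 2. Algorithms and Preliminaries

From now on $H$ is infinite-dimensional and $x_0=0$. Let $\mathcal F$ be the class of monotone $1$-Lipschitz maps $T:H\to H$ with a zero $x^*$ in the closed unit ball. Other Lipschitz constants and initial distances reduce to this case by scaling. We treat both algorithms through the three-term form studied in [15].

**Algorithm 2.1.** Let $\alpha_n,\beta_n,\lambda_n\ge0$ with $\alpha_n+\beta_n+\lambda_n=1$.

(i) Find $\tilde x_{n+1}$ such that $d_n=\tilde x_{n+1}-x_n$ and $e_{n+1}=d_n+c_nT\tilde x_{n+1}$ satisfy $\|e_{n+1}\|\le\eta_n\|d_n\|$.

(ii) Put $x_{n+1}=\alpha_nx_0+\beta_nx_n+\lambda_n\tilde x_{n+1}$.

A *schedule* is a choice of these parameters, independent of $T$ and $\varepsilon$, such that $c_n>0$ and, for some $\delta\in(0,1)$,

$$\beta_n\le1-\delta,\qquad c_n\ge\delta\bar c_n,\qquad0<\eta_n\le\tfrac12,\qquad\sum\eta_n^2<\infty.\tag{3}$$

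Here $\bar c_n=\max_{k\le n}c_k$. The condition on $c_n$ holds for every nondecreasing sequence, and for every sequence lying between two positive constants.

An *implementation* is a deterministic procedure that knows the schedule and $\varepsilon$, and learns about $T$ only by evaluating it at points of its choice. It must output a run $\tilde x_1,\dots,\tilde x_N$ of Algorithm 2.1 with $\|T\tilde x_N\|\le\varepsilon$. These points must be among those evaluated, as the test in (i) requires. Otherwise it is unrestricted: it may use warm starts, work on several subproblems at once, or select the run at the very end.

Let $Q(\varepsilon)\in[1,\infty]$ be the least worst-case number of evaluations of an implementation over $\mathcal F$. The function $Q$ is nonincreasing.

To measure the progress of a schedule, put $p_0=0$ and

$$\tilde p_{n+1}=p_n+c_n,\qquad p_{n+1}=\beta_np_n+\lambda_n\tilde p_{n+1}=(1-\alpha_n)p_n+\lambda_nc_n.$$

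For $t>0$ let $\nu(t)=\min\{n:\tilde p_{n+1}\ge t\}$. Since $p_n$ is a convex combination of $0,\tilde p_1,\dots,\tilde p_n$, we have $p_n<t$ for $n\le\nu(t)$. Finally, set

$$B=2\prod_{n=0}^\infty(1-2\eta_n^2)^{-1}\in[2,\infty).$$

**Lemma 2.1.** *Let $T\in\mathcal F$ and $a=\|T0\|$. In any run, all $x_n$ and $\tilde x_n$ lie within $B/2$ of $x^*$. In particular, their norms and the norms of the $d_n$ are at most $B$. Moreover,*

$$\|x_n\|\le Bap_n,\qquad\|\tilde x_{n+1}\|\le Ba\tilde p_{n+1},\tag{4}$$

$$\|x_{n+1}\|^2\le(1-\alpha_n)\|x_n\|^2+\lambda_n\big(2Bac_n+2B^2\eta_n^2-\tfrac12\|d_n\|^2\big).\tag{5}$$

*Proof.* For $u\in H$, monotonicity gives $\langle T\tilde x_{n+1},\tilde x_{n+1}-u\rangle\ge-\|Tu\|\|\tilde x_{n+1}-u\|$. As in [2, 6], we also have

$$2\langle e_{n+1},\tilde x_{n+1}-u\rangle\le\tfrac12\|d_n\|^2+2\eta_n^2\|\tilde x_{n+1}-u\|^2.$$

Expanding $2\langle d_n,\tilde x_{n+1}-u\rangle$, we get

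$$(1-2\eta_n^2)\|\tilde x_{n+1}-u\|^2+\tfrac12\|d_n\|^2\le\|x_n-u\|^2+2c_n\|Tu\|\|\tilde x_{n+1}-u\|.$$

With $u=x^*$, induction gives the first assertion. With $u=0$ we obtain

$$\|\tilde x_{n+1}\|\le(1-2\eta_n^2)^{-1}(\|x_n\|+2ac_n),$$

and induction gives (4). The case $u=0$ also gives (5), because $\|x_{n+1}\|^2\le\beta_n\|x_n\|^2+\lambda_n\|\tilde x_{n+1}\|^2$. ∎

The next lemma limits the work that different subproblems can share.

**Lemma 2.2.** *Let $f$ be a unit vector in an infinite-dimensional Hilbert space $Y$. Suppose that a deterministic procedure asks for $U_0y,\dots,U_My$ at no more than $Q$ adaptively chosen points $y$. It can be answered consistently with linear isometries $U_0,\dots,U_M$ of $Y$ having the following properties.*

*(i) Their ranges are orthogonal to one another and to $f$.*

*(ii) Let $P_D$ be the projection onto the span $D$ of $f$ and the queried points. For $0<q<1$ and $1\le i\le M$, put $W_i=\sqrt{1-q^2}\,(I-qU_0)^{-1}U_i$. Then for every integer $m\ge1$,*

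$$\frac m3\sum_{i=1}^M\|P_DW_i^mf\|^{2/m}\le(1-q^2)(Q+1).\tag{6}$$

*Proof.* Orthonormalize $f$ and the queries as they arrive, obtaining $f_0=f,f_1,\dots$. When $f_k$ appears, choose $U_0f_k,\dots,U_Mf_k$ orthonormal, and orthogonal to $f_0,\dots,f_k$ and to all images chosen earlier. This determines every answer.

Afterwards, let $D'$ be the finite-dimensional span of $D$ and all chosen images. Define the $U_i$ on $D^\perp$ as isometries into mutually orthogonal subspaces of $D'^\perp$. Then (i) holds and $U_i(D^\perp)\subset D^\perp$.

The operators $X_i=P_DU_i|_D$ are strictly lower triangular in the basis $(f_k)$, and $P_DU_i=X_iP_D$. Hence $P_DW_i^mf=Z_i^mf$, where

$$Z_i=\sqrt{1-q^2}\,RX_i,\qquad R=(I-qX_0)^{-1}.$$

By (i), $\sum_{i=0}^MX_iX_i^*\le I$, so $\sum_{i=1}^MX_iX_i^*\le I-q^2X_0X_0^*$. Now $qRX_0=R-I$, and $R$ is triangular with unit diagonal. The Hilbert–Schmidt norms therefore satisfy

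$$\frac1{1-q^2}\sum_{i=1}^M\|Z_i\|_{\rm HS}^2\le\operatorname{tr}\big[RR^*-(R-I)(R-I)^*\big]=\dim D\le Q+1.\tag{7}$$

Fix $Z=Z_i$, which is strictly lower triangular. Let $r_k$ be the norm of its $k$th row, and put $F_m(k)=\sum_{l\le k}\langle Z^mf,f_l\rangle^2$. Then $F_0\le1$, and the Cauchy–Schwarz inequality gives $F_m(k)\le\sum_{l\le k}r_l^2F_{m-1}(l-1)$. By induction,

$$\|Z^mf\|^2\le\sum_{k_1<\dots<k_m}r_{k_1}^2\cdots r_{k_m}^2\le\frac{\|Z\|_{\rm HS}^{2m}}{m!}.$$

Since $m!\ge(m/3)^m$, this and (7) prove (6). ∎

For the upper bounds we use a result of Lee and Kim [8, Theorem 4.1]. If $\Phi$ is monotone and $L$-Lipschitz with a zero $z^*$, then $m$ iterations of their method from $z$, at two evaluations each, produce $u$ with $\|\Phi u\|\le2L\|z-z^*\|/m$. Their statement is finite-dimensional. It holds in $H$ by compressing $\Phi$ to the span of $z^*$ and the finitely many points and values involved.

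**Lemma 2.3.** *Let $T\in\mathcal F$, $c\ge1$, $x\in H$, and let $z^*$ be the zero of $\Phi u=u+cTu-x$. From any $z$, $k\ge1$ rounds of at most $19c$ evaluations each produce an evaluated point $u$ with*

$$\|\Phi u\|\le2^{-k}\|z-z^*\|,\qquad\|z-z^*\|\le2\|u-z\|.$$

*Proof.* A round consists of $\lceil4(1+c)\rceil$ iterations of the method above, restarted at the current point, and one final evaluation. Strong monotonicity gives $\|u-z^*\|\le\|\Phi u\|$. The first inequality follows by induction, and the second by the triangle inequality. ∎

## 3. Main Results

We first bound the cost at a single scale $t$.

**Theorem 3.1.** *For every schedule and every $\Gamma\ge1$ there is a constant $C$ with the following property. Let $t\ge8$ and $0<\zeta<1$, and suppose that $\nu(t)$ is finite and*

$$\bar c_{\nu(t)}\le\Gamma\,\bar c_{\nu(t/(16B))},\qquad E:=\zeta^2+\sum_{n=\nu(\zeta t)}^{\nu(t)}\eta_n^2\le\frac1C.$$

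*Then*

$$Q\Big(\frac1{2t}\Big)\ge\frac1C\max\{t,\bar c_{\nu(t)}\}\log\frac1E.$$

*Proof.* Below, $C$ denotes constants depending only on the schedule and $\Gamma$, and $E$ is as small as these constants require. We may assume that $Q=Q(1/(2t))$ is finite. Put

$$n_0=\nu(\zeta t)\le n_1=\nu\big(t/(16B)\big)\le n_2=\nu(t).$$

We construct an operator whose first coordinate carries every run through $M$ intervals. In the $i$th interval, criterion (2) forces the run to pick up a component along $W_i^mf$. Lemma 2.2 then gives the cost.

**Step 1. The operator.** Set

$$a=\frac1t,\qquad c=\delta\bar c_{n_1},\qquad\rho=\min\{1,ac\},\qquad r=\frac{\rho^{3/2}}{24},$$

$$h=\frac18,\qquad\kappa=\min\{1,\delta c_0h\},\qquad\mu=\frac\kappa c\le h,\qquad\gamma=\sqrt{h\mu/2}.$$

Then $c\le c_n\le\Gamma c/\delta$ for $n_1\le n\le n_2$. With $C_1=B\Gamma/\delta+2$, let

$$M=\max\Big\{1,\Big\lfloor\frac1{24(C_1+1)\rho}\Big\rfloor\Big\},\qquad\ell=\frac1{24M}.$$

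We have $1/(C\rho)\le M\le1/\rho$ and $r\le\ell\sqrt\rho$. If $M\ge2$, then also $\ell\ge(C_1+1)\rho$.

For $1\le i\le M$ let $\tau_i=\frac18+(3i-2)\ell\in(\frac18,\frac14)$. Put $I_i=[\tau_i,\tau_i+\ell]$ for $i<M$, and $I_M=[\tau_M,\infty)$. The functions

$$\phi_i(s)=\big(1-\operatorname{dist}(s,I_i)/\ell\big)_+$$

vanish for $s\le\frac18$, and at most one of them is nonzero at any point.

Write $H=\mathbb R\oplus Y$, fix a unit vector $f\in Y$, and let $\Pi$ be the projection onto $\{y\in Y:\|y\|\le r\}$. For isometries satisfying Lemma 2.2(i), define

$$g(s,y)=\sum_{i=1}^M\phi_i(s)U_i(rf+\Pi y),$$

$$G(s,y)=h(y-U_0y)+\mu y-\gamma g(s,y),\qquad T(s,y)=\big(a(2s-1),\,G(s,y)\big).$$

We claim that $T\in\mathcal F$. The values of $g$ are orthogonal to the range of $U_0$, and

$$\|g\|\le2r,\qquad\|g(s,y)-g(s',y')\|\le\|y-y'\|+2\sqrt\rho\,|s-s'|.$$

So $T$ is Lipschitz with constant at most $2a+2h+\mu+\sqrt5\,\gamma<1$.

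Let $v^\circ$ be the component of $v\in Y$ orthogonal to the range of $U_0$. Then

$$\langle U_0v,v\rangle\le\tfrac12\|v\|^2+\tfrac12\|U_0^*v\|^2=\|v\|^2-\tfrac12\|v^\circ\|^2.$$

For every $w$ orthogonal to that range it follows that

$$\langle h(v-U_0v)-\gamma w,v\rangle\ge\tfrac h2\|v^\circ\|^2-\gamma\|w\|\|v^\circ\|\ge-\tfrac\mu4\|w\|^2.$$

Consequently,

$$\langle G(s,y)-G(s',y'),y-y'\rangle\ge\tfrac\mu2\|y-y'\|^2-2\mu\rho|s-s'|^2,\tag{8}$$

$$\langle G(s,y),y\rangle\ge\mu(\|y\|^2-r^2).\tag{9}$$

Since $\mu\rho\le a$, (8) shows that $T$ is monotone. The Lipschitz, strongly monotone map $G(\frac12,\cdot)$ has a zero $y^*$, and $\|y^*\|\le r$ by (9). Thus $x^*=(\frac12,y^*)$ is a zero of $T$ in the unit ball, and the claim holds. Note that $\|T0\|=a$.

Because $\Pi y$ is a multiple of $y$, the value $T(s,y)$ is determined by the vectors $U_iy$ and $U_if$. We may therefore answer an implementation with budget $Q$ by the construction in Lemma 2.2, in which the $U_if$ are fixed before the first query.

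Fix the resulting $T$ and the run that the implementation outputs. Write $x_n=(s_n,y_n)$ and $\tilde x_n=(\tilde s_n,\tilde y_n)$. Then (6) holds, and every $\tilde y_n$ lies in $D$.

**Step 2. The run reaches $s=\frac14$ by step $n_2$.** The final residual is at most $a/2$, so there is a first index $n_3$ with $\tilde s_{n_3+1}\ge\frac14$. By (4), $\|\tilde x_{n+1}\|<\frac1{16}$ for $n<n_1$. Hence $n_3\ge n_1$.

For $n_0\le n\le\min\{n_2,n_3\}$, define the accumulated error $z_n$ by

$$z_{n_0}=2B\zeta,\qquad z_{n+1}=(1-\alpha_n)z_n+\lambda_n\|e_{n+1}\|.$$

We have $\|e_{n+1}\|/\sqrt E\le\eta_n^2/(2E)+\frac12\|d_n\|^2$. By (5), the quantity $\Psi_n=z_n/\sqrt E+\|x_n\|^2-2Bap_n$ therefore satisfies

$$\Psi_{n_0}\le2B+B^2,\qquad\Psi_{n+1}\le(1-\alpha_n)\Psi_n+\Big(2B^2+\frac1{2E}\Big)\eta_n^2.$$

Thus $\Psi_n\le C$. Since $ap_n\le1$ and $\|e_{n+1}\|\le B\sqrt E$, we obtain

$$z_n+\|e_{n+1}\|\le C\sqrt E.\tag{10}$$

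Suppose that $n_3>n_2$. Then for $n\le n_2$,

$$\tilde s_{n+1}\ge s_n+\tfrac12ac_n-\|e_{n+1}\|.$$

As $ap_{n_0}\le\zeta$ and $\|x_{n_0}\|\le B\zeta$, induction from $n_0$ gives $s_n\ge\frac12ap_n-z_n$. Hence

$$\tilde s_{n_2+1}\ge\tfrac12a\tilde p_{n_2+1}-C\sqrt E>\tfrac14,$$

a contradiction. So $n_1\le n_3\le n_2$.

For $n<n_1$ we have $G(\tilde s_{n+1},0)=0$, and (8) gives $\|\tilde y_{n+1}\|\le\|y_n\|+\|e_{n+1}\|$. By induction, $\|y_n\|\le z_n$ for $n_0\le n\le n_1$. Hence, by (10),

$$\Delta_{n_1}:=\|y_{n_1}\|+\|e_{n_1+1}\|\le C\sqrt E.\tag{11}$$

**Step 3. The second coordinate stays near a cone and near a ball.** By Lemma 2.2(i), the vectors $U_{i_1}\cdots U_{i_k}f$, indexed by all finite words including the empty one, are orthonormal. Let $\mathcal K$ be the closed convex cone they generate. Each $U_i$ preserves $\mathcal K$, and any two elements of $\mathcal K$ have nonnegative inner product.

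Let $n_1\le n\le n_3$. Write $\Pi\tilde y_{n+1}=\sigma_n\tilde y_{n+1}$, where $\sigma_n=r/\max\{r,\|\tilde y_{n+1}\|\}$. Put $L_n=\sum_i\phi_i(\tilde s_{n+1})U_i$, and let $e'_{n+1}$ be the $Y$-component of $e_{n+1}$. The $Y$-component of (1) reads

$$\tilde y_{n+1}=u_n+R_n(y_n+e'_{n+1}),\qquad u_n=c_n\gamma r\,R_nL_nf,\tag{12}$$

where

$$R_n=\big[(1+c_nh+c_n\mu)I-c_n(hU_0+\gamma\sigma_nL_n)\big]^{-1}.$$

Orthogonality of the ranges gives $\|hU_0+\gamma\sigma_nL_n\|\le\sqrt{h^2+\gamma^2}\le h+\mu/4$. The Neumann series for $R_n$ therefore converges, and shows that

$$R_n\mathcal K\subset\mathcal K,\qquad u_n\in\mathcal K,\qquad\|R_n\|\le\theta_0:=(1+\kappa/2)^{-1}.$$

Let $\psi(y)$ be either $\operatorname{dist}(y,\mathcal K)$ or $(\|y\|-r)_+$. Both functions are convex and $1$-Lipschitz, and vanish at $0$. Both satisfy

$$\psi(\tilde y_{n+1})\le\theta_0\,\psi(y_n+e'_{n+1}).$$

For the first, this follows from (12). For the second, if $\|\tilde y_{n+1}\|>r$, then (1) and (9) give

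$$\|\tilde y_{n+1}\|+c_n\mu(\|\tilde y_{n+1}\|-r)\le\|y_n+e'_{n+1}\|.$$

Put $\theta=1-\delta(1-\theta_0)<1$, so that $\beta_n+\lambda_n\theta_0\le\theta$. For $n>n_1$ define $\Delta_n=\theta\Delta_{n-1}+\|e_{n+1}\|$. Induction yields, for both choices of $\psi$,

$$\psi(y_n)+\|e_{n+1}\|\le\Delta_n,\qquad\psi(\tilde y_{n+1})\le\theta_0\Delta_n.\tag{13}$$

With (12), this also gives

$$\operatorname{dist}(\tilde y_{n+1}-u_n,\mathcal K)\le\Delta_n.\tag{14}$$

**Step 4. At least half of the intervals are visited with small error.** Lemma 2.1 gives $|2\tilde s_{n+1}-1|\le B$. By (13),

$$\|d_n\|\le Bac_n+\|e_{n+1}\|+\|y_n\|+\|\tilde y_{n+1}\|\le Bac_n+2r+2\Delta_n.$$

Using $\|d_n\|\le B$ when $ac>1$, we get in all cases

$$\|d_n\|\le C_1\rho+2\Delta_n.\tag{15}$$

Since $\|e_{n+1}\|\le\eta_n\|d_n\|$ and $\eta_n\le\sqrt E$ is small, it follows that

$$\Delta_n\le\theta_1\Delta_{n-1}+2C_1\rho\eta_n\quad(n_1<n\le n_3),\qquad\theta_1=\frac{1+\theta}2.\tag{16}$$

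Let $n_4\in[n_1,n_3]$ be the first index with $\tilde s_{n_4+1}\ge\frac18$. By (4),

$$\frac t{8B}\le\tilde p_{n_4+1}\le\frac t{16B}+(n_4-n_1+1)\frac{\Gamma c}\delta.$$

Hence $n_4-n_1+1\ge1/(C\rho)$, and so $\theta_1^{\,n_4-n_1}\le C\rho$. Iterating (16), and using (11) and Young's convolution inequality, we find

$$\sum_{n=n_4}^{n_3}\Delta_n^2\le C\rho^2E.\tag{17}$$

In particular, (15) gives $\|d_n\|\le(C_1+1)\rho$ for $n_4\le n\le n_3$.

Let $k_i\in[n_4,n_3]$ be the first index with $\tilde s_{k_i+1}\ge\tau_i$. The number $s_{k_i}$ is a convex combination of $0$ and the earlier $\tilde s_n$, so $s_{k_i}<\tau_i$. If $i<M$, then $\|d_{k_i}\|\le\ell$, and hence $\tilde s_{k_i+1}\in I_i$. For $i=M$ this inclusion is immediate.

The indices $k_i$ are therefore distinct. By (17) and $M\ge1/(C\rho)$, at least $M/2$ values of $i$ satisfy

$$\Delta_{k_i}\le C\rho^{3/2}\sqrt E\le rE^{1/4}.\tag{18}$$

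**Step 5. Counting the evaluations.** Put

$$m=\Big\lfloor\frac{\log(1/E)}{4\log(8/\kappa)}\Big\rfloor\ge1,\qquad\omega=h+\mu+\frac1c,\qquad q=\frac h\omega.$$

Since $\omega-h\le2\mu/\kappa$ and $\omega+h\le4h/\kappa$,

$$\frac\gamma{\sqrt{\omega^2-h^2}}\ge\frac\kappa4,\qquad1-q^2\le\frac{64}{\kappa c}.\tag{19}$$

For $i\ge1$, the isometries $U_0^kU_i$ ($k\ge0$) have orthogonal ranges. So $W_i$ is an isometry, and $W_i^mf$ is a unit vector of $\mathcal K$.

Take $i$ satisfying (18), and let $n=k_i$. Then $L_n=U_i$. By (13), $\|\tilde y_{n+1}\|\le2r$, so $\sigma_n\ge\frac12$. With $\omega_n=h+\mu+1/c_n\le\omega$, we have

$$u_n=r\sum_{k\ge0}\omega_n^{-k-1}(hU_0+\gamma\sigma_nU_i)^k\,\gamma U_if.$$

All coefficients in this expansion are nonnegative. Replace $\omega_n$ by $\omega$ and $\sigma_n$ by $\frac12$, and keep only the words containing $U_i$ exactly $m$ times. No coefficient increases, and the result is

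$$2r\Big(\frac\gamma{2\omega}\Big)^m\big[(I-qU_0)^{-1}U_i\big]^mf=2r\Big(\frac\gamma{2\sqrt{\omega^2-h^2}}\Big)^mW_i^mf.$$

By (14), (18), (19) and $E^{1/4}\le(\kappa/8)^m$,

$$\langle\tilde y_{n+1},W_i^mf\rangle\ge\langle u_n,W_i^mf\rangle-\Delta_n\ge r(\kappa/8)^m.$$

Since $\tilde y_{n+1}\in D$ has norm at most $2r$, we conclude that $\|P_DW_i^mf\|\ge(\kappa/16)^m$. Now (6) and (19) give

$$\frac m3\cdot\frac M2\Big(\frac\kappa{16}\Big)^2\le\frac{64}{\kappa c}(Q+1).$$

Finally, $cM\ge c/(C\rho)=\max\{t,c\}/C$ and $c\ge\delta\bar c_{n_2}/\Gamma$. This proves the theorem. ∎

**Theorem 3.2.** *For every schedule satisfying (3),*

$$\limsup_{\varepsilon\to0}\frac{Q(\varepsilon)}{\varepsilon^{-1}\log\log(1/\varepsilon)}>0.$$

*More precisely, for each $\vartheta\in(0,1)$ there is a constant $C$ such that the set $\{u>1:Q(e^{-u})\ge C^{-1}e^u\log u\}$ has upper density at least $1-\vartheta$.*

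*Proof.* Suppose first that $(\tilde p_n)$ is bounded. Take $Tx=a(x-x^*)$ with $\|x^*\|=1$, $0<a\le1$ and $Ba\sup\tilde p_n\le\frac12$. By (4), every residual is at least $a/2$, so $Q(\varepsilon)=\infty$ for small $\varepsilon$.

We may thus assume that $\nu(t)$ is always finite. It tends to infinity with $t$. Put $b=16B$, $\nu_j=\nu(b^j)$ and $\Gamma=b^{1/\vartheta}$.

**Step 1. Most scales satisfy the ratio condition.** There are infinitely many $J$ with $\nu_{J+1}>\nu_J$, and we let $J\to\infty$ through these. For $n\le\nu_J$ we have $c_n\le\tilde p_{n+1}<b^{J+1}$. Hence $c_0\le\bar c_{\nu_0}\le\bar c_{\nu_J}<b^{J+1}$. It follows that

$$\bar c_{\nu_j}\le\Gamma\,\bar c_{\nu_{j-1}}\tag{20}$$

for all but at most $\vartheta J+O(1)$ of the indices $1\le j\le J$.

**Step 2. Most of these scales are expensive.** Let $k=\lceil J^{1/4}\rceil$, and consider the indices $2k\le j\le J$ that satisfy (20). Take $t=b^j$ and $\zeta=b^{-k}$, so that

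$$E=b^{-2k}+S_j,\qquad S_j=\sum_{n=\nu_{j-k}}^{\nu_j}\eta_n^2.$$

These numbers tend to zero uniformly in $j$ as $J\to\infty$, so Theorem 3.1 applies. We claim that, with $o(J)$ exceptions,

$$Q\big(1/(2b^j)\big)\ge C^{-1}b^j\log J.\tag{21}$$

If $\nu_{j+k}=\nu_j$, then $c_{\nu_j}\ge b^{j+k}-b^j\ge b^j\log J$, and (21) follows.

Consider the remaining indices, for which $\nu_{j+k}>\nu_j$. If the same $n$ occurs in $S_j$ and $S_{j'}$ for two of them, $j<j'$, then

$$\nu_{j'-k}\le n\le\nu_j<\nu_{j+k},$$

so $j'<j+2k$. The sum of $S_j$ over these indices is therefore at most $2k\sum\eta_n^2$. Apart from $O(J^{3/4})$ exceptions, we have $S_j\le J^{-1/2}$ and $E\le2J^{-1/2}$. Theorem 3.1 again gives (21).

By monotonicity of $Q$, (21) yields $Q(e^{-u})\ge C^{-1}e^u\log u$ for $2b^j\le e^u\le2b^{j+1}$, after enlarging $C$. These intervals in $u$ have equal length, which proves the density statement. ∎

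**Corollary 3.1.** *Let Algorithm 1.1 or 1.2 have parameters as in Theorem 1.1, fixed in advance, with $c_n$ nondecreasing and $0<\eta_n\le\frac12$. Then no deterministic implementation uses $O(\varepsilon^{-1})$ evaluations on $\mathcal F$.*

For polynomial parameters the loss is a full logarithm.

**Corollary 3.2.** *Suppose that a schedule has $c_n=O(n^A)$ and $\eta_n=O(n^{-1/2-\sigma})$ for some $A,\sigma>0$. Then*

$$\limsup_{\varepsilon\to0}\frac{Q(\varepsilon)}{\varepsilon^{-1}\log(1/\varepsilon)}>0.$$

*Proof.* As before, we may assume that $\nu(t)$ is always finite. Since $t\le\sum_{n\le\nu(t)}c_n$, it grows at least like a positive power of $t$. With $\zeta=t^{-1/2}$, the number $E$ is then at most a negative power of $t$ for large $t$. Apply Theorem 3.1 at the infinitely many $t=b^j$ that satisfy (20). ∎

We now show that Theorem 3.2 is sharp, and that it fails for absolute tolerances. Part [b] uses the anchored potential of [4, 8, 17] with an extrapolated starting point. Related schemes for higher-order methods appear in [7, 18].

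**Theorem 3.3.**

*[a] For any schedule with $c_n=2^n$ and $\eta_n=(n+2)^{-2}$,*

$$Q(\varepsilon)=O\big(\varepsilon^{-1}\log\log(1/\varepsilon)\big).$$

*[b] In Algorithm 1.2 take $c_n=n+1$ and $\alpha_n=2/(n+3)$, and replace (2) by $\|e_{n+1}\|\le(n+2)^{-3/2}$. A single implementation, which does not use $\varepsilon$, reaches residual $\varepsilon$ within $O(\varepsilon^{-1})$ evaluations for every $T\in\mathcal F$.*

*Proof.* [a] At step $n$, apply Lemma 2.3 from $z=x_n$ with $\lceil\log_2(2/\eta_n)\rceil$ rounds. This enforces (2) at cost $O(2^n\log(n+2))$. By Lemma 2.1,

$$\|T\tilde x_{n+1}\|\le2\|d_n\|/c_n\le2B\,2^{-n}.$$

Summing the costs up to $n=\lceil\log_2(2B/\varepsilon)\rceil$ proves [a].

[b] Put $A_n=n(n+1)/2$, $\tilde x_0=0$ and $w_n=A_nT\tilde x_n$. Then

$$A_{n+1}=A_n+c_n,\qquad x_n=\frac{A_n}{A_{n+1}}\tilde x_n,\qquad\frac{c_n}{A_{n+1}}=\frac2{n+2}.$$

At step $n$, apply Lemma 2.3 from $z=x_n-\frac2{n+2}w_n$. Stop at the first round $k\ge4$ at which the absolute test holds.

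Write $v_n=w_{n+1}-w_n$ and $\xi_n=\frac{n+2}2e_{n+1}$. Then $\tilde x_{n+1}-z=-\frac2{n+2}(v_n-\xi_n)$. Lemma 2.3 gives $\|e_{n+1}\|\le\frac18\|\tilde x_{n+1}-z\|$, and hence

$$\|\xi_n\|\le\tfrac17\|v_n\|,\qquad\|z-z^*\|\le\frac{5\|v_n\|}{n+2}.\tag{22}$$

Equation (1) can be written in the two forms

$$A_n(\tilde x_{n+1}-\tilde x_n)=-c_n(\tilde x_{n+1}+w_{n+1}-\xi_n),$$

$$A_{n+1}(\tilde x_{n+1}-\tilde x_n)=-c_n(\tilde x_n+w_{n+1}-\xi_n).$$

Take the inner product of the first with $w_{n+1}$ and of the second with $w_n$, and subtract. Monotonicity gives

$$\langle w_{n+1},\tilde x_{n+1}\rangle-\langle w_n,\tilde x_n\rangle+\langle v_n,w_{n+1}-\xi_n\rangle\le0.$$

By (22), the potential $V_n=\frac12\|w_n\|^2+\langle w_n,\tilde x_n\rangle$ therefore satisfies $V_0=0$ and

$$V_{n+1}+\tfrac13\|v_n\|^2\le V_n.$$

Since $\langle w_n,\tilde x_n-x^*\rangle\ge0$, we also have $V_n\ge\frac12\|w_n\|^2-\|w_n\|\ge-\frac12$. Thus $\|w_n\|\le2$ and $\sum\|v_n\|^2\le\frac32$.

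By (22), step $n$ takes at most $4+5\sqrt{n+2}\,\|v_n\|$ rounds. By the Cauchy–Schwarz inequality, the first $N$ steps take $O(N)$ rounds, and hence $O(N^2)$ evaluations. Since $\|T\tilde x_N\|\le2/A_N\le4/N^2$, the proof is complete. ∎

**Remark 3.1.** Solodov and Svaiter [13] allow the constant tolerance $\eta_n=\frac12$ if the update is the extragradient step $x_{n+1}=x_n-c_nT\tilde x_{n+1}$. Their inequality $\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\frac34\|d_n\|^2$ keeps $d_n$ bounded. The proof of Theorem 3.3[a] then gives cost $O(\varepsilon^{-1})$ for $c_n=2^n$. So, among schedules satisfying (3), using (2) in place of that step costs exactly a factor of order $\log\log(1/\varepsilon)$ in the best uniform bound.

**Remark 3.2.** The lower bound needs the schedule to be independent of $\varepsilon$. If $\varepsilon$ is given, take $c_n=2^n$ and $\eta_n=1/(2+|N-n|)$, where $2^N$ is a suitable constant multiple of $1/\varepsilon$. Then $B$ is bounded independently of $N$, and the cost is of order

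$$\sum_{n\le N}2^n\log(2+N-n)=O(\varepsilon^{-1}).$$

We have not determined whether Theorem 3.2 extends to randomized implementations, or to sequences with $\inf_n c_n/\bar c_n=0$.

## References

1. A. Alacaoglu, D. Kim and S. J. Wright, Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity, arXiv:2402.05071, 2024.
2. L.-C. Ceng, S.-Y. Wu and J.-C. Yao, New accuracy criteria for modified approximate proximal point algorithms in Hilbert spaces, *Taiwanese J. Math.*, **12** (2008), 1691–1705.
3. M. Dereziński, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.
4. J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, *Proc. COLT*, 2020.
5. M. I. Gil', *Operator Functions and Localization of Spectra*, Lecture Notes in Math. 1830, Springer, 2003.
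6. D. R. Han and B. S. He, A new accuracy criterion for approximate proximal point algorithms, *J. Math. Anal. Appl.*, **263** (2001), 343–354.
7. R. Jiang and T. Yoon, Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems, arXiv:2609.30212, 2026.
8. S. Lee and D. Kim, Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems, *Proc. NeurIPS*, 2021.
9. A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity*, **8** (1992), 153–175.
10. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
11. G. Popescu, Isometric dilations for infinite sequences of noncommuting operators, *Trans. Amer. Math. Soc.*, **316** (1989), 523–536.
12. R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.*, **14** (1976), 877–898.
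13. M. V. Solodov and B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, *Set-Valued Anal.*, **7** (1999), 323–345.
14. C. Tian and F. Wang, The contraction-proximal point algorithm with square-summable errors, *Fixed Point Theory Appl.*, 2013, Article 93.
15. F. Wang and H. Cui, On the contraction-proximal point algorithms with multi-parameters, *J. Global Optim.*, **54** (2012), 485–491.
16. H. K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.*, **66** (2002), 240–256.
17. T. Yoon and E. K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, *Proc. ICML*, 2021.
18. H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li and Z. Lin, Matching higher-order oracle complexity for smooth monotone variational inequalities, arXiv:2609.13462, 2026.
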